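# Maneuvering Without Measuring: Open-Loop Attitude Control with Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves that a fully actuated, disturbance-free rigid body starting at rest can be reoriented to any accuracy with no feedback and without knowing its inertia. For every compact set of inertia tensors, one torque profile brings all the bodies within $\varepsilon$ of rest at the desired attitude. With bounded torque and angular velocity, the time needed is at most $\exp(O((\log\log\varepsilon^{-1})^2))$. It is polynomial in $\log\varepsilon^{-1}$ when every body in the set has three distinct principal moments. Time of order $\log\varepsilon^{-1}$ is necessary for a nontrivial reorientation when the set contains a segment of spherical tensors. The proofs introduce an echo that cancels the gyroscopic drift to any order and a Solovay–Kitaev type recursion for nonlinear maps that needs no inverses.

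## I. INTRODUCTION

Uncertain inertia is usually handled in attitude control by feedback. Lopez and Slotine [1] designed robust and adaptive controllers around a quaternion sliding variable, and raised the question of how the choice of maneuver can itself reduce the effect of model error. For rotation about one axis, planning alone cannot remove that effect, since the angle produced by any torque profile is inversely proportional to the inertia. This work will show that in three dimensions planning can make it arbitrarily small, for all six entries of the inertia tensor at once.

Steering a family of systems with one input is the subject of ensemble control. Approximate controllability is known for Bloch equations [2], [3], uncertain unicycles [4], and driftless families satisfying a Lie span condition [5]. Costs polynomial in $\log\varepsilon^{-1}$ are known for composite pulses and quantum signal processing [6]–[8]. The closest result for rigid bodies is due to Agrachev, Baryshnikov, and Sarychev [5], who proved that the momenta of a generic finite collection of bodies can be controlled by one scalar torque. These results concern either 1) dynamics that are driftless or linear in the state, or 2) finitely many systems. A continuum of rigid bodies is neither. Its quadratic gyroscopic term cannot be switched off, and a torque pulse generally leaves a residual spin that depends on the inertia.

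The main contribution of this work is a proof that such a continuum can be steered approximately from rest to rest, with bounded torque, in a time that grows more slowly than every power of $\varepsilon^{-1}$. Theorem 1 covers every compact set of inertia tensors. Theorem 2 gives polylogarithmic time when the principal moments are distinct. Both assume exact torques and no disturbances, and neither requires small uncertainty. I am not aware of an earlier controllability theorem for this family, even without a time bound. Lower bounds are given in Section V; they do not match the upper bounds.

## II. BACKGROUND & PROBLEM FORMULATION

Vectors in $\mathbb R^3$ are identified with pure quaternions, so that $ab-ba=2a\times b$. A body with attitude $q\in\mathbb S^3$, angular velocity $\omega$, positive-definite inertia $J$, and body torque $u$ obeys

$$\dot q=\tfrac12q\,\omega,\qquad J\dot\omega=-\omega\times J\omega+u.\tag{1}$$

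With $A:=J^{-1}$ and $p:=J\omega$, this becomes

$$\dot q=\tfrac12q\,(Ap),\qquad \dot p=Q(p)+u,\qquad Q(p):=p\times Ap.\tag{2}$$

System (2) will also be used with complex symmetric $A$ and complex states and inputs. Define $L_v$ by $Q(p+v)=Q(p)+L_vp+Q(v)$. The map $Q$ depends only on the traceless part $B:=A-\frac13(\operatorname{tr}A)I$. Symmetry of $A$ gives

$$\operatorname{tr}L_v=0,\qquad Q(v_1)+Q(v_2)+Q(v_3)=0\tag{3}$$

for every $v$ and every orthonormal basis $v_1,v_2,v_3$.

All inputs are piecewise constant. The *transition map* of an input has the form

$$(q,p)\mapsto\big(q\,\gamma(A,p),\ \Phi(A,p)\big).\tag{4}$$

Call a map (4) a *block* if $\Phi$ depends on $A$ only through $B$ and if, for real data, the map is real with $|\gamma|=1$ and $\det D_p\Phi=1$. By (3), transition maps of real inputs are blocks.

Let $\mathcal J$ be a compact set of inertia tensors, and put $K:=\{J^{-1}:J\in\mathcal J\}$. The desired attitude $q_d$ may depend on $J$, although a constant is the main case. Let $T^*(\varepsilon)$ be the infimum of the durations $T$ of inputs, independent of $J$, such that for every $J\in\mathcal J$ the solution from $(q,\omega)=(1,0)$ satisfies

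$$|u(t)|\le1,\qquad|\omega(t)|\le1,\qquad|q(T)-q_d(J)|+|\omega(T)|\le\varepsilon.$$

The goal is to bound $T^*(\varepsilon)$. The unit limits are only a normalization, because the input $u^\mu(t):=\mu^2u(\mu t)$ produces the solution $(q(\mu t),\mu p(\mu t))$.

One standard fact from complex analysis is needed.

**Lemma 1.** *Let $K\subset\mathbb R^N$ be compact, with open neighborhood $U\subset\mathbb C^N$. There are a constant $C$ and real polynomials $w_1,\dots,w_d$, with $|w_j|\le\frac12$ on $K$, such that every bounded holomorphic $\varphi$ on $U$ satisfies*

$$\varphi=\sum_\alpha c_\alpha w^\alpha\ \text{ on }K,\qquad\sum_\alpha|c_\alpha|\le C\sup_U|\varphi|.$$

*If $\varphi$ is real on $K$, the $c_\alpha$ can be taken real.*

*Proof.* Real compact sets are polynomially convex. Hence there are real polynomials $w_j$, including small multiples of the coordinates, with $|w_j|\le\frac12$ on $K$ and $\{\max_j|w_j|<2\}\subset U$. The map $w$ embeds the latter set as a closed submanifold of a polydisc of radius 2. Holomorphic functions on such a submanifold extend to the polydisc by the Oka–Cartan theorem [9]. The open mapping theorem for Fréchet spaces gives the bound. Taking real parts of the coefficients gives the last claim. ∎

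## III. MANEUVERS THAT CANCEL UNCERTAINTY

### A. Overview

This section develops three tools. The first removes the residual spin of a pulse to arbitrary order. The second identifies motions that can be approximated to any fixed accuracy. The third converts one fixed accuracy into accuracy $e^{-n}$ at a cost polynomial in $n$.

### B. Cancelling the Gyroscopic Drift

For an input $u$ on $[0,T]$, define its *residual* and *displacement* by

$$f_u(A):=\Phi(A,0),\qquad x_u:=\int_0^T\!\!\int_0^tu(\tau)\,d\tau\,dt.$$

The residual is analytic near $A=0$. The input has *order* $r$ if $f_u=O(|A|^r)$. Order one means $\int u=0$, and displacements of such inputs add under concatenation.

Proposition 1 raises the order while keeping the displacement. The use of input symmetries against drift terms follows Sussmann [10], and the recursive layout resembles concatenated decoupling [11].

**Proposition 1.** *For every power of two $r\ge2$ and each coordinate vector $e_i$, there is an input of order $r$ with $|u|\le1$, displacement $e_i$, and duration $T_r$ satisfying $r\le T_r\le\exp(C\log^2r)$.*

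*Proof.* The input equal to $e_i$ on $[0,1]$ and $-e_i$ on $(1,2]$ has order one and displacement $e_i$. Suppose $u$ has order $r$, duration $T$, and residual $f$.

*The echo.* If $p(t)$ solves the momentum equation with $u$, then $-p(T-t)$ solves it with $\check u(t):=u(T-t)$. So $\check u$ has momentum map $p\mapsto-\Phi^{-1}(-p)$ and displacement $-x_u$. The *echo* of $u$ is $\check u$ followed by $u$, and it has zero displacement. Write $\Phi(p)=f+Dp+O(|p|^2)$, where $D=I+O(|A|)$. For $p=O(|A|^r)$, the echo acts by

$$p\mapsto\Phi\big(-\Phi^{-1}(-p)\big)=p+2f+O(|A|^{2r}).$$

For $S\in\mathrm{SO}(3)$, the input $Su$ has residual $f_S(A):=Sf(S^\top AS)$. The echo of $(Su)^\mu$ therefore acts by

$$p\mapsto p+2\mu f_S+O(|A|^{2r}).\tag{5}$$

*The average vanishes.* The Haar average $\bar f$ of $f_S$ satisfies $S\bar f(S^\top AS)=\bar f(A)$. A real symmetric $A$ commutes with the half turns about three orthogonal principal axes. These fix no common nonzero vector, so $\bar f=0$.

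*Quadrature.* Put $N=4r$. The Taylor terms of $f_S$ of degree below $2r$ in $A$ are polynomials of degree below $N$ in $S$. Write $S=R_z(\phi)R_y(\vartheta)R_z(\psi)$, so that Haar measure is uniform in $\phi$, $\psi$, and $\cos\vartheta$.

Using $N$ equally spaced values of each of $\phi$ and $\psi$ integrates these two angles exactly. The result is an even trigonometric polynomial in $\vartheta$, hence a polynomial in $\cos\vartheta$ of degree below $N$. The $N$-point Gauss–Legendre rule integrates it exactly. That rule has normalized weights $(\sum_{j<N}(2j+1)P_j^2)^{-1}\ge N^{-2}$, with the Legendre polynomials $P_j$ evaluated at the nodes.

This gives $N^3$ rotations $S_j$ and weights $c_j\in[N^{-4},1]$ with

$$\sum_jc_jf_{S_j}=O(|A|^{2r}).$$

Translating the nodes preserves exactness, so assume that $S_0=I$ carries the largest weight.

Now follow $u$ by the echoes of $(S_ju)^{\mu_j}$ for $j\ge1$, where $\mu_j=c_j/(2c_0)$. By (5), the new residual is $c_0^{-1}\sum_jc_jf_{S_j}+O(|A|^{2r})$, so the order is $2r$. The displacement and torque bound are unchanged. The duration lies between $2T$ and $5N^7T$. Iterating $\log_2r$ times proves the claim. ∎

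### C. Generating Affine Motions

An *affine field* $Z=(\xi,Lp+f)$ denotes the equations

$$\dot q=q\xi,\qquad\dot p=Lp+f.$$

Here $\xi$ is a pure quaternion depending on $A$, while the traceless matrix $L$ and vector $f$ depend on $B$. The field is *polynomial* if these dependencies are real polynomials. Its flow is written $e^{tZ}$. The constant fields form the Lie algebra

$$\mathfrak h=\mathfrak{su}(2)\oplus(\mathfrak{sl}_3\ltimes\mathbb R^3).$$

Affine flows can be written as matrices, so the product formulas

$$e^{Z+Z'}=\lim_m\big(e^{Z/m}e^{Z'/m}\big)^m,\qquad e^{[Z,Z']}=\lim_m\big(e^{Z/m}e^{Z'/m}e^{-Z/m}e^{-Z'/m}\big)^{m^2}\tag{6}$$

apply. In any Banach algebra their errors are bounded in terms of $m$ and the norms alone.

Fix a bounded complex neighborhood $U$ of $K$. Call $Z$ *attainable* if, for all $R,\beta>0$, there is a family of inputs $u_t$, $|t|<R$, with the following properties:

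1. The duration and switching times are fixed, and the values are holomorphic in $t$ and real for real $t$.
2. The transition map is defined and within $\beta$ of $e^{tZ}$ for $A\in U$ and $|p|<R$.

Proposition 2 is proved by the saturation method of Jurdjevic and Kupka [12], with a trace identity from Razmyslov's theory of polynomial identities [13].

**Proposition 2.** *The following hold when $U$ is sufficiently small.*

*(a) For every polynomial $\xi$, the function $e^{t\xi}$ is a limit of finite products of factors $\exp(\frac12\tau(t)Ae_i)$, where each $\tau$ is a real polynomial. The limit is uniform on $U$ for bounded complex $t$.*

*(b) If every $A\in K$ has three distinct eigenvalues, every polynomial affine field is attainable.*

*Proof.* Let $\mathcal C$ and $\mathcal C'$ be the uniform closures on $U$ of the real polynomials in the entries of $A$ and of $B$. If a polynomial is positive on $K$, then for small $U$ its reciprocal is a geometric series in that polynomial.

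This yields a *rank principle*. If a real polynomial matrix $F$ has full row rank on $K$, its right inverse $F^\top(FF^\top)^{-1}$ has entries in $\mathcal C$. A $\mathcal C$-module containing the columns of $F$ therefore contains every vector with entries in $\mathcal C$. The same holds for $\mathcal C'$. The set $U$ will be shrunk only finitely many times.

(a) Put $G=A^2$ and $\hat A=(\det A)A^{-1}$. Let $\mathfrak a$ be the real Lie algebra generated by the functions $Av$. It contains $Av\times Av'=\hat A(v\times v')$. Suppose it contains $\varphi\hat Av$ for all $v$, where $\varphi$ is scalar. Then it contains

$$Av_1\times(Av_2\times\varphi\hat Av)=\varphi\det(A)(v_1\cdot v)Av_2-(v_1^\top Gv_2)\,\varphi\hat Av.$$

Summing over $v_1=v=e_i$ gives $2\varphi\det(A)Av_2$. Hence each term on the right belongs to $\mathfrak a$. By induction, $\varphi\hat Av\in\mathfrak a$ for every real polynomial $\varphi$ in the entries of $G$.

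On a small $U$, the binomial series expresses $A=G^{1/2}$ as a limit of polynomials in $G$. The closure of $\mathfrak a$ thus contains $\mathcal C\hat Av$, and equals $\mathcal C^3$ by the rank principle. Now apply (6), placing the factor $t$ on one argument of each bracket.

(b) Let $\mathcal W$ be the set of attainable fields with $\xi$ over $\mathcal C$ and $L,f$ over $\mathcal C'$. By (6), it is a closed real Lie algebra. Put

$$\mathcal T:=\{f:(0,f)\in\mathcal W\},\qquad X_f:=(\tfrac12Af,\ L_fp).$$

*Step 1: using the drift.* Short impulses show that $\mathcal T$ contains the constant vectors. Let $V(p)=(\frac12Ap,Q(p))$ be the drift. Translating by $f$, coasting, and translating back produces the flow of

$$V(p+f)=V(p)+X_f+(0,Q(f)).$$

For constant $v$, the field $hV(p+\sqrt{\tau/h}\,v)$ tends to $(0,\tau Q(v))$ as $h\downarrow0$. Apply this to an orthonormal basis, with $\tau$ equal to $c+t$, $c$, and $c$, where $c>R$. By (3), the three translations add to $tQ(v_1)$. Thus $Q(v)\in\mathcal T$.

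Next suppose $f,Q(f)\in\mathcal T$. For small $h$, the unit-time flow of

$$hV(p+tf/h)-(0,\ t^2Q(f)/h)=hV(p)+tX_f$$

exists on any prescribed bounded set. It is a Lie–Trotter limit of coasts and translations. Letting $h\downarrow0$ gives

$$f,\ Q(f)\in\mathcal T\quad\Longrightarrow\quad X_f\in\mathcal W.\tag{7}$$

In particular $X_v\in\mathcal W$ for constant $v$. Bracketing with translations shows $L_v\mathcal T\subset\mathcal T$.

*Step 2: principal axes.* At a point of $K$, use a positively oriented frame with $B=\operatorname{diag}(b_1,b_2,b_3)$. Put $a_1=b_3-b_2$, with $a_2,a_3$ defined cyclically, and $\delta=a_1a_2a_3\ne0$. In matrix units,

$$L_{e_3}=a_1E_{12}+a_2E_{21},\qquad[L_{e_1},L_{e_2}]=a_3(a_2E_{21}-a_1E_{12}),$$

and cyclically. So at this point the $L_v$ generate $\mathfrak{sl}_3$ as a Lie algebra, and all matrices as an associative algebra.

Define a symmetric matrix $P$, a symmetric tensor $\Theta$, and a matrix $Y$ by

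$$\operatorname{tr}L_v^2=2v^\top Pv,\qquad\operatorname{tr}L_v^3=\sum\Theta_{ijk}v_iv_jv_k,\qquad Y_{il}=\sum_{j,k,m}\Theta_{ijk}\epsilon_{ljm}P_{mk},$$

where $\epsilon_{ljm}$ is the alternating symbol. In the principal frame, $P=\operatorname{diag}(a_2a_3,a_3a_1,a_1a_2)$, $\Theta_{ijk}=\delta|\epsilon_{ijk}|$, and $Y=3\delta\operatorname{diag}(a_ib_i)$. Therefore

$$B=\frac{PY}{3\det P},\qquad\det P=\delta^2>0\ \text{ on }K.\tag{8}$$

The same computation applies to every real symmetric matrix, so $PY=3\det(P)B$ also holds on $U$.

*Step 3: all translations.* Let $\mathcal M$ be the unital real algebra of matrix polynomials generated by the $L_v$. By (8), traces of its elements generate a dense subalgebra of $\mathcal C'$. Let $\mathcal I\subset\mathcal M$ be the span of

$$c(x;y)=\sum_{\pi\in S_9}\operatorname{sgn}(\pi)\,y_0x_{\pi(1)}y_1\cdots x_{\pi(9)}y_9,\qquad x_i,y_i\in\mathcal M.$$

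This expression is alternating in nine elements of a nine-dimensional space. Hence

$$\sum_ic(x_1,\dots,zx_i,\dots,x_9;y)=3(\operatorname{tr}z)\,c(x;y),$$

and the closure of $\mathcal I$ is a $\mathcal C'$-module.

At any point of $K$, take the $x_i$ to be the nine matrix units and the $y_i$ to be matrix units linking them in order. Only one permutation survives, and its value can be any matrix unit. By compactness, finitely many functions $Fv$, with $F\in\mathcal I$ and $v$ constant, span $\mathbb R^3$ at every point of $K$. These functions and their $\mathcal C'$-multiples lie in $\mathcal T$. The rank principle gives $\mathcal T=(\mathcal C')^3$.

*Step 4: separating attitude from momentum.* By (7), $\varphi X_v\in\mathcal W$ for every $\varphi\in\mathcal C'$. By Step 2 and the rank principle, every $L\in\mathfrak{sl}_3\otimes\mathcal C'$ occurs in some $(\xi,Lp)\in\mathcal W$. Those occurring with $\xi=0$ form an ideal.

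The expression $[\operatorname{ad}_x^3y,\operatorname{ad}_xy]$ vanishes on pure quaternions. For a generic constant traceless diagonal $x$ and $y=E_{12}+E_{23}$, it is a nonzero multiple of $E_{13}$. The ideal thus contains $E_{13}$. Since $\mathfrak{sl}_3$ is simple, the ideal is all of $\mathfrak{sl}_3\otimes\mathcal C'$. It follows that $(\frac12Av,0)\in\mathcal W$, and part (a) finishes the proof. ∎

### D. From Fixed Accuracy to Exponential Accuracy

Proposition 2 says nothing about cost. Proposition 3 shows that it only has to be used once, at a fixed accuracy.

**Proposition 3.** *Let $q_d=e^{\xi_1}\cdots e^{\xi_l}$, where the pure quaternions $\xi_i$ are bounded and holomorphic on $U$ and real on $K$. There are finitely many polynomial affine fields $Z$ and constants $R_0,\beta_0,C>0$ with the following property.*

*Suppose that for each such $Z$, a family $\Psi_{Z,t}$ is holomorphic and within $\beta_0$ of $e^{tZ}$ for $|t|<2$, $A\in U$, and $|p|_\infty<R_0$. Suppose also that it consists of blocks for real $t$. Then, for every $n\ge2$, a composition of at most $n^C$ of these blocks, with $t\in[-1,1]$, takes $(1,0)$ within $e^{-n}$ of $(q_d,0)$ for all $A\in K$. Each block is entered with $|p|_\infty<R_0$.*

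*The same statement holds for attitude alone, with the variable $p$ deleted.*

*Proof.* Apply Lemma 1 first to the projections of $K$ and $U$ onto the variable $B$, obtaining $w_1,\dots,w_{d'}$. Then apply it to $K$ and $U$, obtaining $w_{d'+1},\dots,w_d$. The $w_j$ will be treated as independent variables.

*Models.* For complex power series in $w$ and $x\in\mathbb C^3$, put

$$\Big\|\sum c_{\alpha\nu}w^\alpha x^\nu\Big\|_{\rho,R}:=\sum|c_{\alpha\nu}|\rho^{|\alpha|}R^{|\nu|},\qquad\tfrac34\le\rho\le1,$$

and sum over components. A *model* is a pair $(\gamma,\Phi)$ of such series in which $\Phi$ involves only $x$ and $w_1,\dots,w_{d'}$. It *represents a block at scale* $\ell$ if substituting $w=w(A)$, for $A\in K$, gives that block in the coordinate $x=p/\ell$.

The *affine part* of a model is $(\gamma|_{x=0},\ \Phi|_{x=0}+D_x\Phi|_{x=0}\,x)$. Affine models compose as matrices over the Banach algebra of series in $w$.

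Fix a basis $\{H\}$ of $\mathfrak h$ adapted to its two summands. Fields are series $Z=\sum z_{\alpha H}w^\alpha H$, with only $w_1,\dots,w_{d'}$ in the momentum summand. Their norm is $\|Z\|_\rho=\sum|z_{\alpha H}|\rho^{|\alpha|}$. Let $\mathcal P_k$ be the fields of degree at most $k$ in $w$, and let $\Pi_k$ be truncation to that degree.

The following estimate is used repeatedly.

> $(\ast)$ Given $C_0$ and $R\ge1$, there are $R'$ and $C_1$ with this property. Let $g_1,\dots,g_m$ be affine models whose products of consecutive factors have norm at most $C_0$. If $\|\Psi_i-g_i\|_{\rho,R'}\le\eta$ and $C_1m\eta\le1$, then the $\Psi_i$ can be composed on radius $R$, and
> $$\|\Psi_1\cdots\Psi_m-g_1\cdots g_m\|_{\rho,R}\le C_1m\eta.$$

Indeed, substituting series of norm at most $R'$ for $x$ in an error term gives a series of norm at most $\eta$. The momentum error after $i$ factors is a sum of $i$ such terms, each multiplied by a bounded matrix. By induction, the intermediate momenta have norm below $R'/2$ if $R'$ is large. Expanding the quaternion product bounds its error by $C_0((1+C_0\eta)^m-1)$. This proves $(\ast)$.

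*The induction hypothesis.* With constants $R,\beta$ chosen below, say that *level $k$ holds* at radius $\rho$, scale $\ell$, and cost $N$ if there is a family of models $\Psi_Z$ such that:

- it is holomorphic on $\{Z\in\mathcal P_k:\|Z\|_\rho<1\}$;
- $\|\Psi_Z-e^Z\|_{\rho,R}\le\beta$;
- for real $Z$, it is real and represents at scale $\ell$ a composition of at most $N$ given blocks, each with $t\in[-1,1]$ and entered within its domain.

Steps 1–3 derive level $2k$ from level $k$, for $k$ a multiple of $d$. All constants in these steps depend only on $d$.

*Step 1: raising the degree.* Divide each exponent of $w$ by $k/d$, with remainder. Every $Z\in\mathcal P_{6k}$ then takes the form

$$Z=\sum_{|\alpha|\le6d}(w/\rho)^{(k/d)\alpha}Z_\alpha,\qquad Z_\alpha\in\mathcal P_k,\qquad\sum_\alpha\|Z_\alpha\|_\rho=\|Z\|_\rho.$$

Each summand of $\mathfrak h$ is spanned by its own brackets, and $\varphi\psi[H,H']=[\varphi H,\psi H']$ for scalars $\varphi,\psi$. So, when $\|Z\|_\rho<1$, the field $Z$ is a fixed Lie polynomial in elements of $\mathcal P_k$ of norm at most one. Each of these elements is constant or linear in $Z$. The Lie polynomial does not depend on $k$ or $\rho$.

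Fix $a\in(0,1)$ and then $\theta\in(0,\frac12)$ small enough for Step 2. By (6), a fixed product of $m_0$ exponentials of small multiples of these elements is within $\theta$ of $e^Z$. Replace each factor by its level $k$ model. Choose $R$ large and $\beta$ small, using $(\ast)$, so that the resulting holomorphic family satisfies

$$\|\Psi'_Z-e^Z\|_{\rho,1}\le2\theta\qquad\text{for }Z\in\mathcal P_{6k},\ \|Z\|_\rho<a.$$

*Step 2: removing all low-degree affine errors.* Take the logarithm of the affine part of $\Psi'_Z$. Its only components outside $\mathfrak h$ are the scalar part of the quaternion and the trace of the matrix. For real $Z$ these vanish on $K$, because blocks satisfy $|\gamma|=1$ and $\det D_p\Phi=1$. Deleting them does not change the represented block.

The affine part may therefore be taken to be $e^{Z+E(Z)}$, where $E$ is a holomorphic field-valued function. For small $a$ and $\theta$, it satisfies $\|E\|_\rho\le a/8$.

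Cauchy's estimate gives $\|DE\|\le\frac14$ on the ball $\|Z\|_\rho\le a/2$. For $Z_0\in\mathcal P_{6k}$ with $\|Z_0\|_\rho<a/4$, the map

$$Z\mapsto Z_0-\Pi_{6k}E(Z)$$

is thus a contraction of that ball. Its fixed point is holomorphic in $Z_0$ and real for real $Z_0$. Substituting it gives models

$$\Psi''_{Z_0}=e^{Z_0+E'}+\mathcal N,\qquad\Pi_{6k}E'=0,\qquad\|E'\|_\rho\le1,\qquad\|\mathcal N\|_{\rho,1}\le1,\tag{9}$$

where $\mathcal N$ has zero affine part.

*Step 3: shrinking and repeating.* For small $\kappa>0$, put

$$\rho'=\kappa^{1/k}\rho,\qquad\ell'=\kappa^3\ell,\qquad m=\lceil4/(a\kappa^2)\rceil.$$

The change of scale acts on fields by the map $\sigma$ that multiplies translations by $\kappa^{-3}$. Given $Z\in\mathcal P_{2k}$ with $\|Z\|_{\rho'}<1$, use (9) with $Z_0=\sigma^{-1}Z/m$. This is allowed because $\|Z_0\|_\rho<\kappa^{-2}/m\le a/4$.

All terms of $E'$ have degree above $6k$, so $\|\sigma E'\|_{\rho'}\le\kappa^{-3}\kappa^6=\kappa^3$. The attitude terms of $\mathcal N$ are at least linear in $x$, and its momentum terms are at least quadratic. At the new scale, $\mathcal N$ is therefore $O(\kappa^3)$ on any fixed radius $R'$. Hence

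$$\|\Psi''_{Z_0}-e^{Z/m}\|_{\rho',R'}=O(\kappa^3).$$

The products $e^{jZ/m}$, $j\le m$, are bounded independently of $m$. By $(\ast)$, repeating this model $m$ times gives $e^Z$ on radius $R$ with error $O(m\kappa^3)=O(\kappa)$. Fix $\kappa$ so that this is at most $\beta$. Level $2k$ then holds at radius $\rho'$, scale $\ell'$, and cost $mm_0N$.

*Step 4: starting the induction.* Choose a multiple $k_0$ of $d$ with $\kappa^{2/k_0}\ge\frac34$. Starting from $\rho=1$ at level $k_0$, all later radii are at least $\frac34$.

Take the fields in the statement to be the monomials $w^\alpha H$ of $\mathcal P_{k_0}$. Expand $\Psi_{Z,t}-e^{tZ}$ in powers of $(t,p)$, and apply Lemma 1 to each coefficient. Cauchy's estimates give models, holomorphic in $t$, with errors $O(\beta_0)$ in $\|\cdot\|_{1,R_0/2}$ for $|t|\le1$. The first formula in (6) and $(\ast)$ establish level $k_0$ at scale one, provided $R_0$ is large and $\beta_0$ is small. Every level $k=2^jk_0$ consequently holds at cost $k^{O(1)}$.

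*Step 5: reaching the target.* Represent each $\xi_i$ by a series using Lemma 1. Fix an integer $m_1$ with $\|\xi_i\|_1/m_1<a/4$ for all $i$. Apply (9) with $Z_0=(\Pi_{6k}\xi_i/m_1,0)$.

On $K$ one has $|w_j|/\rho\le\frac23$. The affine part of the resulting block thus differs from the flow of $(\xi_i/m_1,0)$ by $O((2/3)^{6k})$, and its remainder is $O(|x|)$. Use each of these $l$ blocks $m_1$ times, in order, starting at $x=0$. Their number is fixed and $\ell\le1$, so the final error is $O((2/3)^{6k})$. Taking $k$ proportional to $n$ proves the claim.

None of the constants depends on the particular families $\Psi_{Z,t}$. For attitude alone, delete $x$ and the momentum summand throughout. ∎

### E. Comparison to the Solovay–Kitaev Recursion

Repeated use of commutators is the idea behind the Solovay–Kitaev theorem [14] and its parameter-dependent versions [6], [8]. The usual recursion cancels errors with exact inverses, and the inverse-free version [15] uses self-correcting sequences of unitary gates. Neither device is directly available for the nonlinear transition maps of (2). Here the low-degree errors are absorbed by retuning pulse amplitudes in Step 2. The nonlinear errors are suppressed by lowering the momentum scale in Step 3.

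## IV. CONTROL WITHOUT FEEDBACK

### A. Overview

This section assembles the preceding tools into maneuvers for (1). One assumption is made on the desired attitude.

**Assumption 1.** The map $q_d$ is real-analytic near $\mathcal J$, takes values in $\mathbb S^3$, and is homotopic to a constant on $\mathcal J$.

*Remark 1.* Every constant attitude qualifies. The homotopy condition is necessary, because the motion itself deforms the constant map $1$ into the final attitude profile.

Under Assumption 1, $q_d$ has the form required by Proposition 3. Subdividing a homotopy to $1$ writes it on $K$ as a product of exponentials of continuous pure quaternions. Approximate these by polynomials. The remaining factor is analytic and close to $1$, so it has an analytic logarithm. Shrink $U$ until this logarithm is bounded and holomorphic on $U$ and Proposition 2 applies.

### B. Arbitrary Inertia

Theorem 1 places no restriction on the compact set $\mathcal J$. In particular, it may contain spherical and axisymmetric bodies.

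**Theorem 1.** *Let $\mathcal J$ be a compact set of positive-definite inertia tensors, and let Assumption 1 hold. There is a constant $C$, depending on $\mathcal J$ and $q_d$, such that for all sufficiently small $\varepsilon$,*

$$T^*(\varepsilon)\le\exp\!\big(C(\log\log\varepsilon^{-1})^2\big).$$

*Proof.* Take the fields and constants of Proposition 3 for attitude alone. By Proposition 2(a), each required family is within $\beta_0/2$ of a fixed product of factors $\exp(\frac12\tau Ae_i)$. Here $\tau=\tau(t)$ is bounded for $|t|<2$.

Let $u$ be an input from Proposition 1, with large order $r$, displacement $e_i$, and duration $T=T_r$. Put $m=\lceil T^5\rceil$ and call $\tau u/m$ a *pulse*. In the coordinate $y=mp$, a pulse acts as the input $\tau u$ does with parameter $A/m$. The constants below do not depend on $r$.

Consider (2) with input $\tau u$, initial momentum $|y|\le1$, and a complex parameter $A'$. The integral equation shows that, if $|A'|\le c/T^2$, the momentum stays $O(T)$ and the attitude stays bounded. Expand in $A'$, use Cauchy's estimates, and set $A'=A/m$. The transition map $(\gamma,\Phi)$ of a pulse, in the coordinate $y$, satisfies

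$$|\Phi(0)|\le CT(CT^2/m)^r\le e^{-r},\tag{10}$$

$$\gamma(0)=1+\frac{\tau}{2m}Ae_i+O(T^4/m^2).\tag{11}$$

For $|y|\le\frac12$ it also satisfies

$$D\Phi(y)=I+\frac{\tau L_{e_i}+TL_y}{m}+O(T^5/m^2),\qquad|D\gamma(y)|\le C.\tag{12}$$

The first-order terms in (11) and (12) use $x_u=e_i$. In particular, $\|D\Phi(y)\|\le1+C/m$ when $|y|\le1/T$.

By (11), $\gamma(0)^m=\exp(\frac12\tau Ae_i)+O(1/T)$ uniformly on $U$. Replace every factor in the fixed products by this power. For large $r$, the resulting families satisfy the hypothesis of Proposition 3.

It follows that some sequence of $N\le mn^b$ real pulses would reach $q_d$ within $e^{-n}$ if every pulse began at zero momentum. The exponent $b\ge1$ is independent of $r$.

Choose $r$ to be a power of two between $n^{b+1}$ and $2n^{b+1}$. Then $\log T$ and $\log m$ are $O(\log^2n)$. Run the pulses consecutively in the true system, and let $y_j$ be the scaled momentum after $j$ pulses. As long as $|y_j|\le1/T$, equations (10) and (12) give

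$$|y_{j+1}|\le(1+C/m)|y_j|+e^{-r}.$$

By induction, for large $n$ and all $j\le N$,

$$|y_j|\le Ne^{Cn^b}e^{-r}\le e^{-r/2}\le1/T.$$

All attitude factors are unit quaternions. By (12), the final attitude therefore changes by at most $CNe^{-r/2}\le e^{-n}$.

The torque is $O(1/m)$ and the angular velocity is $O(T/m)$, so both limits hold. The duration is $NT=\exp(O(\log^2n))$. Taking $n=\log\varepsilon^{-1}+O(1)$ completes the proof. ∎

*Remark 2.* The sliding variable of [1] is $s=\omega+\lambda\operatorname{sgn}_+(q_e^\circ)\vec q_e$, with $q_e=q_d^*q$. At the end of the maneuver, $|s|\le\max(1,\lambda)\varepsilon$. Every body can thus be delivered into an arbitrarily thin boundary layer without a measurement.

### C. Triaxial Inertia

The echoes multiply the duration by a power of $r$ each time the order doubles. Theorem 2 avoids this growth by correcting attitude and momentum together.

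**Assumption 2.** Every $J\in\mathcal J$ has three distinct eigenvalues.

*Remark 3.* The principal axes may still be completely unknown.

**Theorem 2.** *Let $\mathcal J$ be compact, and let Assumptions 1 and 2 hold. There is a constant $C$, depending on $\mathcal J$ and $q_d$, such that for all sufficiently small $\varepsilon$,*

$$T^*(\varepsilon)\le(\log\varepsilon^{-1})^C.$$

*Proof.* By Proposition 2(b), the finitely many fields in Proposition 3 are attainable. Choose corresponding input families once, independently of $\varepsilon$. Their durations are fixed, and their values are bounded for $t\in[-1,1]$.

Proposition 3 gives a concatenation of at most $n^C$ of these inputs with terminal error $e^{-n}$ in $(q,p)$. Each input starts with $|p|_\infty<R_0$. Since $p\cdot Q(p)=0$, the norm $|p|$ grows at rate at most $|u|$. So the torque and angular velocity are bounded independently of $n$.

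One fixed time scaling $u\mapsto u^\mu$, with $\mu\le1$, enforces both unit limits without increasing the terminal error. Taking $n=\log\varepsilon^{-1}+O(1)$ and enlarging $C$ completes the proof. ∎

## V. RESULTS ON MINIMUM TIME

Theorem 3 shows that neither upper bound can be replaced, in general, by $o(\log\varepsilon^{-1})$.

**Theorem 3.** *(a) If $\mathcal J$ contains a nontrivial segment of multiples of $I$ and $q_d\ne1$ is constant, then $T^*(\varepsilon)\ge c\log\varepsilon^{-1}$ for some $c>0$ and all small $\varepsilon$.*

*(b) If $\mathcal J$ has nonempty interior and $q_d(J)=\exp(e_1/\operatorname{tr}J^{-1})$, then*

$$\limsup_{\varepsilon\to0}\frac{T^*(\varepsilon)}{\log\varepsilon^{-1}}>0.$$

*Proof.* Consider a line $A=A_0+zI$ meeting $K$ in a set that contains a segment. The momentum $p(t)$ does not depend on $z$, and the rate limit bounds it. The attitude equation is linear, with coefficients affine in $z$. Hence the final attitude $g(z)$ is entire and bounded by $e^{CT}$ on each fixed disc.

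The two-constants theorem applies in the following form. If a holomorphic function is bounded by $H\ge1$ on a disc and by $\eta\le1$ on an interior segment, then it is bounded by $H\eta^\vartheta$ on each compact subset. The exponent $\vartheta>0$ depends only on these sets.

For (a), take $A_0=0$, so that $g(0)=1$. Applying the theorem to $g-q_d$ gives $|1-q_d|\le Ce^{CT}\varepsilon^\vartheta$, which is the claim.

For (b), take $A_0$ in the interior of $K$, and suppose $T^*(e^{-n})=o(n)$. There are then final attitudes $g_n$ bounded by $e^{o(n)}$ on every disc and within $e^{-n}$ of $q_d$ on a segment. Applying the theorem to $g_{n+1}-g_n$ shows that $g_n$ converges on every disc. So $\exp(e_1/(\operatorname{tr}A_0+3z))$ extends to an entire function, a contradiction. ∎

## VI. DISCUSSION

This work showed that maneuver design alone can make the terminal effect of unknown inertia arbitrarily small for a rigid body starting at rest. Two features of the rotation group are responsible: 1) commutators of rotations generate arbitrary polynomial dependence on the inertia, up to approximation, and 2) the residual spin averages to zero over rotated copies of a maneuver.

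The constructions establish existence, and their constants are far too large for flight. They assume no disturbance or torque error, and they do not keep the bodies together during the maneuver.

The exact growth of $T^*$ remains open. In particular, this work does not prove polylogarithmic time for sets containing symmetric bodies, or a lower bound for constant targets under Assumption 2. A practical next question is how much the robust gain in [1] can be reduced by using only a few stages of these constructions as feedforward.

## REFERENCES

[1] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," arXiv:2011.03648, 2020.

[2] J.-S. Li and N. Khaneja, "Control of inhomogeneous quantum ensembles," *Phys. Rev. A*, vol. 73, 030302, 2006.

[3] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Comm. Math. Phys.*, vol. 296, 2010.

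[4] A. Becker and T. Bretl, "Approximate steering of a unicycle under bounded model perturbation using ensemble control," *IEEE Trans. Robotics*, vol. 28, 2012.

[5] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016. arXiv:1603.07133.

[6] K. R. Brown, A. W. Harrow, and I. L. Chuang, "Arbitrarily accurate composite pulse sequences," *Phys. Rev. A*, vol. 70, 052318, 2004.

[7] G. H. Low, T. J. Yoder, and I. L. Chuang, "Methodology of resonant equiangular composite quantum gates," *Phys. Rev. X*, vol. 6, 041067, 2016.

[8] Z. M. Rossi, "A Solovay–Kitaev theorem for quantum signal processing," arXiv:2505.05468, 2025.

[9] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[10] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

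[11] K. Khodjasteh and D. A. Lidar, "Fault-tolerant quantum dynamical decoupling," *Phys. Rev. Lett.*, vol. 95, 180501, 2005.

[12] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, 1985.

[13] Yu. P. Razmyslov, *Identities of Algebras and Their Representations*. American Mathematical Society, 1994.

[14] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

[15] A. Bouland and T. Giurgica-Tiron, "Efficient universal quantum compilation: An inverse-free Solovay–Kitaev algorithm," arXiv:2112.02040, 2021.
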